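\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\ch}{\mathfrak{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\Dir}{\mathrm{Dir}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title[The characterization of the $\cP$-Dirichlet]{A short proof of the
characterization of the $\cP$-Dirichlet by local and global independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Massam and Weso\l owski (2016) proved that a prior on the cell probabilities
of a decomposable graphical model is $\cP$-Dirichlet as soon as local and
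global parameter independence hold for a separating family $\cP$ of moral
directed acyclic graphs. We give a short, self-contained proof of their
theorem. It rests on one identity for a ratio of moments, which comes from
sorting the parameters into those of a given vertex, those of its children
and the others. No density is assumed, and the functional equation on which
the original proof depends is not needed.
\end{abstract}

\maketitle

\section{Introduction}

Bayesian analysis of a contingency table by means of a directed acyclic graph
(DAG) calls for a prior on the conditional probabilities of each variable
given its parents. Following Spiegelhalter and Lauritzen (1990), one usually
takes these parameters to be independent from one vertex to another (global
independence) and from one configuration of the parents to another (local
independence). For a single DAG, this leaves their marginal distributions
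free. When it is required for several DAGs describing the same model, it can
force them to be Dirichlet.

Geiger and Heckerman (1997) discovered this for two particular complete DAGs
and priors with a strictly positive density, and J\'arai (1998) studied the
regularity needed in their argument. For two variables, Bobecka and
Weso\l owski (2009) dispensed with the density by working with moments.
Ramamoorthi and Sangalli (2007) reached a related result by Bayesian
reasoning. Massam and Weso\l owski (2016, Theorem 6.1; our numbering follows
the arXiv version) then treated an arbitrary decomposable graph $G$. They
called a family $\cP$ of moral DAGs with skeleton $G$ separating if no vertex
has the same parents throughout $\cP$. They showed that local and global
independence for such a family characterize the $\cP$-Dirichlet, an extension
of the hyper Dirichlet of Dawid and Lauritzen (1993). Other laws attached to
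graphs have since been characterized in a similar spirit by Danielewska et
al.\ (2023) and Gyotoku et al.\ (2026), but we know of no second proof of this
theorem.

The original proof (Sections 8.2--8.4 of that paper) expands a general moment
over all vertices and all parent configurations of two DAGs. It raises one
exponent in two different ways, divides the resulting equations and follows
the cancellations. It then specializes to sparse tables of exponents and,
after distinguishing two cases, finds that the moments $F$ of each vector of
conditional probabilities satisfy
\begin{equation}\label{old}
\frac{F(x+e_l)}{F(x+e_m)}=\frac{h_l(x_l)}{h_m(x_m)}
\end{equation}
for some functions $h_l$, where the $e_l$ are the unit vectors. The solution
of \eqref{old} is quoted from Sakowicz and Weso\l owski (2014, Lemma 3.1).

In this paper we prove the same theorem by a much shorter route. We take from
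Massam and Weso\l owski the use of moments, the treatment of one vertex at a
time, and the choice of exponents carried by one line of the table and one
further cell. We depart from them in two ways. First, we collect the
parameters into a few independent groups before taking expectations. The
general expansion and its cancellations then disappear, and one identity
serves for all the DAGs. Second, we compare $F(x+e_l)$ with $F(x)$ rather than
with $F(x+e_m)$. This gives
\begin{equation}\label{new}
\frac{F(x+e_l)}{F(x)}=\frac{h_l(x_l)}{H(|x|)},\qquad |x|=\sum_m x_m.
\end{equation}
That the denominator depends on $|x|$ alone is the information discarded in
\eqref{old}. With it, a summation over $l$ shows that the $h_l$ are affine.
This last step is an easy variant of the argument for the sufficientness
postulate of Johnson (1932), see Zabell (1982), and we claim no novelty for
it. Gnedin and Pitman (2006) use a similar step for Gibbs partitions.

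Section \ref{prelim} fixes the notation and recalls the definitions. In
Section \ref{moments} we illustrate the idea with two variables and then
prove two lemmas on ratios of moments. In Section \ref{char} we deduce the
theorem and state its consequence for the complete graph. Section \ref{concl}
sums up. The Appendix contains a computation needed only for the complete
graph.

\section{Preliminaries}\label{prelim}

\subsection{Graph theoretical notions}
Let $V=\{1,\ldots,d\}$. We identify a DAG on $V$ with its parent function
$\p$, so that $\p_v$ is the set of parents of $v$ and
$\ch_v=\{u:\,v\in\p_u\}$ is the set of its children. The skeleton of a DAG is
the graph obtained by forgetting the directions. A DAG is moral if each $\p_v$
is complete in the skeleton. A graph is decomposable if and only if it is the
skeleton of some moral DAG.

\begin{definition}
A family $\cP$ of DAGs on $V$ is \emph{separating} if for each $v\in V$ one
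can find $\p,\p'\in\cP$ with $\p_v\ne\p'_v$.
\end{definition}

\subsection{Markov properties and the $\cP$-Dirichlet}
Let $X_v$ take its values in a finite set $\I_v$. Put
$\I_A=\prod_{v\in A}\I_v$ and $\I=\I_V$, and write $i_A$ for the restriction
of a cell $i\in\I$ to $A\subset V$. A \emph{vector of random probabilities} is
a random vector with strictly positive components adding up to $1$. Let
$\bp=(\bp(i),\,i\in\I)$ be such a vector, regarded as the distribution
$\PP_{\bp}$ of $X=(X_v,\,v\in V)$. Given a DAG $\p$, set
$$
\bp^{v|\p_v}_{l|k}=\PP_{\bp}(X_v=l\,|\,X_{\p_v}=k),\qquad
l\in\I_v,\quad k\in\I_{\p_v},\quad v\in V.
$$
We call the vectors $(\bp^{v|\p_v}_{l|k},\,l\in\I_v)$, $k\in\I_{\p_v}$, the
\emph{rows} of $\p$ at $v$. A vertex without parents has one row.

The vector $\bp$ is \emph{associated with} a decomposable graph $G$ if
$\PP_{\bp}$ is almost surely Markov with respect to $G$. Equivalently
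(Lauritzen, 1996, Proposition 3.28), for every moral DAG $\p$ with skeleton
$G$ we have, almost surely,
\begin{equation}\label{fact}
\bp(i)=\prod_{u\in V}\bp^{u|\p_u}_{i_u|i_{\p_u}},\qquad i\in\I.
\end{equation}

\begin{definition}\label{defs}
Let $\bp$ be associated with $G$ and let $\cP$ be a family of moral DAGs with
skeleton $G$. \emph{Parameter independence}, that is, local and global
independence, holds with respect to $\cP$ if for each $\p\in\cP$ the rows of
$\p$, taken over all vertices, are mutually independent and none of them is
almost surely constant. If all these rows moreover have classical Dirichlet
distributions, the law of $\bp$ is called \emph{$\cP$-Dirichlet}.
\end{definition}

A row with only one component is constant. Parameter independence therefore
implies that $|\I_v|\ge2$ for all $v$, and we assume this throughout.

\section{Moments}\label{moments}

Let $\N=\{0,1,\ldots\}$ and let $L$ be a finite set with $|L|\ge2$. For
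$x\in\N^L$ and $U=(U_l,\,l\in L)$ we write $U^x=\prod_l U_l^{x_l}$. The sum of
the components of a vector $x$ is denoted by $|x|$.

\subsection{An example}
The following special case is not used later, but it shows where \eqref{new}
comes from.

\begin{example}
Suppose that parameter independence holds for $1\to2$ and for $2\to1$. Write
the two factorizations as
$$
\bp(l,s)=U_l\,Y_l(s)=U'_l(s)\,Z(s),\qquad l\in\I_1,\quad s\in\I_2,
$$
where $U$ and $Z$ are the marginal distributions of $X_1$ and $X_2$. Imagine a
sample in which $X_2$ always equals $s$ and the counts of $X_1$ are $x$. For
$t\ne s$, the probability that the next observation is $(l,t)$ can be computed
from either factorization. This gives
$$
\frac{\E[U_lU^x]}{\E[U^x]}\cdot
\frac{\E[Y_l(t)Y_l(s)^{x_l}]}{\E[Y_l(s)^{x_l}]}
=\E[U'_l(t)]\cdot\frac{\E[Z(t)Z(s)^{|x|}]}{\E[Z(s)^{|x|}]},
$$
which is an equation of the form \eqref{new} for $F(x)=\E[U^x]$.
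\end{example}

The example suggests working up to factors which depend only on $(l,x_l)$ or
only on $|x|$.

\begin{definition}
For positive functions $f,g$ on $L\times\N^L$, we write $f\approx g$ if there
are positive functions $H$ and $h_l$, $l\in L$, on $\N$ such that
$$
f(l,x)=g(l,x)\,\frac{h_l(x_l)}{H(|x|)},\qquad l\in L,\quad x\in\N^L.
$$
\end{definition}

Products and reciprocals of such factors are of the same form, so $\approx$ is
an equivalence relation.

\subsection{The classical Dirichlet distribution}
The moments of the Dirichlet distribution $\Dir(\alpha)$,
$\alpha\in(0,\infty)^L$, are
\begin{equation}\label{dirmom}
\E[U^x]=\frac{\prod_{l}(\alpha_l)_{x_l}}{(|\alpha|)_{|x|}},
\qquad\text{where}\quad (a)_n=a(a+1)\cdots(a+n-1).
\end{equation}

\begin{lemma}\label{urn}
Let $U=(U_l,\,l\in L)$ be a vector of random probabilities such that
$\E[U_lU^x]/\E[U^x]\approx1$. Then $U$ is Dirichlet or almost surely constant.
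\end{lemma}

\begin{proof}
Let the ratio be $h_l(x_l)/H(|x|)$. Since $\sum_lU_l=1$, summing over $l$
gives $H(|x|)=\sum_lh_l(x_l)$. For $l\ne m$ and $n\in\N$, the vectors
$(n+1)e_l$ and $ne_l+e_m$ have the same sum, and hence
$$
h_l(n+1)-h_l(n)=h_m(1)-h_m(0).
$$
The case $n=0$ shows that the right-hand side is a number $c$ not depending on
$m$. Thus $h_l(n)=a_l+cn$, where $a_l>0$ and $c\ge0$ because $h_l$ is positive
on $\N$. Consequently
$$
\E[U^{x+e_l}]=\frac{a_l+cx_l}{|a|+c|x|}\;\E[U^x].
$$
This recursion determines all the moments of the bounded vector $U$, and so
its law. For $c=0$ it is satisfied by the constant vector $a/|a|$. For $c>0$
it is satisfied by $\Dir(a/c)$, in view of \eqref{dirmom}.
\end{proof}

\subsection{Ratios of moments at a vertex}\label{ratios}
Fix $v\in V$, take $L=\I_v$ and write cells as $(l,s)$ with $l\in\I_v$ and
$s\in\I_{V\setminus\{v\}}$. For a DAG $\p$, let $U^{\p}(s)$ be the row of $\p$
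at $v$ with parent configuration $s_{\p_v}$. For
$s,t\in\I_{V\setminus\{v\}}$, equal or not, define
$$
R^{\p}_{s,t}(l,x)=\frac{\E[U^{\p}_l(t)\,U^{\p}(s)^x]}{\E[U^{\p}(s)^x]},
\qquad l\in L,\quad x\in\N^L.
$$
The next lemma says that, up to $\approx$, this ratio does not depend on the
DAG.

\begin{lemma}\label{inv}
If each of the DAGs $\p$ and $\p'$ satisfies \eqref{fact} and has mutually
independent rows, then $R^{\p}_{s,t}\approx R^{\p'}_{s,t}$ for all $s,t$.
\end{lemma}

\begin{proof}
Write \eqref{fact} for the cell $i=(l,s)$ as
$\bp(l,s)=U^{\p}_l(s)\,Y_l(s)\,Z(s)$, where
$$
Y_l(s)=\prod_{u\in\ch_v}\bp^{u|\p_u}_{i_u|i_{\p_u}},\qquad
Z(s)=\prod_{u\notin\ch_v\cup\{v\}}\bp^{u|\p_u}_{i_u|i_{\p_u}}.
$$
Empty products equal $1$, and the second product does not involve $l$.
Whatever $s$ is, $U^{\p}(s)$ is a row at $v$, the variable $Y_l(s)$ uses only
rows at children of $v$ whose parent configuration $k$ has $k_v=l$, and $Z(s)$
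uses only rows at the remaining vertices. These $|L|+2$ groups of rows are
disjoint. Hence the random functions $U^{\p}(\cdot)$, $Z(\cdot)$ and
$Y_l(\cdot)$, $l\in L$, are mutually independent. Since
$$
\prod_m\bp(m,s)^{x_m}=U^{\p}(s)^x\,Z(s)^{|x|}\prod_mY_m(s)^{x_m},
$$
it follows that
\begin{equation}\label{key}
\frac{\E\big[\bp(l,t)\prod_m\bp(m,s)^{x_m}\big]}
     {\E\big[\prod_m\bp(m,s)^{x_m}\big]}
=R^{\p}_{s,t}(l,x)\cdot
\frac{\E[Y_l(t)Y_l(s)^{x_l}]}{\E[Y_l(s)^{x_l}]}\cdot
\frac{\E[Z(t)Z(s)^{|x|}]}{\E[Z(s)^{|x|}]},
\end{equation}
the factors $\E[Y_m(s)^{x_m}]$ with $m\ne l$ having cancelled. All these
expectations lie in $(0,1]$. The last two fractions depend only on $(l,x_l)$
and only on $|x|$, respectively. So $R^{\p}_{s,t}$ is equivalent to the
left-hand side of \eqref{key}, in which no DAG appears. The same is true of
$R^{\p'}_{s,t}$.
\end{proof}

\section{Characterizations by local and global independence}\label{char}

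\subsection{The $\cP$-Dirichlet}
The two lemmas give the theorem of Massam and Weso\l owski.

\begin{theorem}\label{main}
Suppose that $G$ is decomposable and that $\cP$ is a separating family of
moral DAGs with skeleton $G$. Then every vector of random probabilities $\bp$
which is associated with $G$ and satisfies parameter independence with respect
to $\cP$ is $\cP$-Dirichlet.
\end{theorem}

\begin{proof}
Fix $v\in V$ and $s\in\I_{V\setminus\{v\}}$. As $\cP$ is separating, there are
$\p,\p'\in\cP$ and a vertex $w\in\p'_v\setminus\p_v$. Let $t$ differ from $s$
at $w$ and nowhere else. Then $U^{\p}(t)=U^{\p}(s)$, whereas $U^{\p'}(t)$ and
$U^{\p'}(s)$ are two different rows of $\p'$ and so are independent. For any
$\p''\in\cP$, two applications of Lemma \ref{inv} give
$$
R^{\p''}_{s,s}\;\approx\;R^{\p}_{s,s}\;=\;R^{\p}_{s,t}
\;\approx\;R^{\p'}_{s,t}\;=\;\E[U^{\p'}_l(t)]\;\approx\;1,
$$
the last step because $\E[U^{\p'}_l(t)]$ is positive and does not depend on
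$x$. The row $U^{\p''}(s)$ is not constant, so it is Dirichlet by Lemma
\ref{urn}. As $v$, $s$ and $\p''$ vary, we obtain every row of every DAG in
$\cP$. The rows of each DAG are independent by assumption, and thus $\bp$ is
$\cP$-Dirichlet.
\end{proof}

Morality and decomposability entered only through \eqref{fact}, and separation
was used only at the vertex under consideration. We have therefore proved a
local statement as well. Let $\cP$ be any family of DAGs on $V$, each
satisfying \eqref{fact} with mutually independent rows. Then, at any vertex
whose parent set varies within $\cP$, every row is Dirichlet or constant.

Separation cannot be omitted from Theorem \ref{main}. If $v$ has the same
parents throughout $\cP$, then each row at $v$ is common to all the DAGs in
$\cP$. Take a $\cP$-Dirichlet law, for instance a hyper Dirichlet, and
condition it on the event that the first component of one such row is less
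than $1/2$. Parameter independence is preserved, but that row is no longer
Dirichlet.

\subsection{The complete graph and the classical Dirichlet distribution}
Whether a $\cP$-Dirichlet law is hyper Dirichlet is a separate question about
its hyper parameters, for which we refer to Section 4 of Massam and
Weso\l owski (2016). We include only the case of the complete graph, their
Corollary 6.5, so that the theorem of Geiger and Heckerman is also proved here
in full and without densities.

\begin{corollary}\label{complete}
Let $d\ge2$ and let $\p$ and $\p'$ be the complete DAGs given by orders
$v_1,\ldots,v_d$ and $v'_1,\ldots,v'_d$ of $V$ such that
\begin{equation}\label{orders}
\{v_1,\ldots,v_n\}\ne\{v'_1,\ldots,v'_n\},\qquad n=1,\ldots,d-1.
\end{equation}
Under parameter independence with respect to $\{\p,\p'\}$, the whole vector
$(\bp(i),\,i\in\I)$ is Dirichlet.
\end{corollary}

The hyper parameters are identified in the Appendix. The orders $1,\ldots,d$
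and $d,1,\ldots,d-1$ of Geiger and Heckerman (1997, Theorem 3) satisfy
\eqref{orders}, since $d$ belongs to the second set and not to the first.

\section{Conclusion}\label{concl}

We have derived the characterization of the $\cP$-Dirichlet from the identity
\eqref{key}. Its left-hand side is the predictive probability of the cell
$(l,t)$ after a sample confined to the cells $(m,s)$, $m\in\I_v$, and it is
the same whichever DAG is used to compute it. When $v$ has different parents
in two DAGs, we can choose $t$ so that the sample updates the relevant row at
$v$ in one DAG and leaves it untouched in the other. The two computations can
agree only if the first row is constant or is updated as in a P\'olya urn,
that is, has a Dirichlet law. Apart from the factorization \eqref{fact}, the
proof uses only the formula for Dirichlet moments and the fact that a bounded
random vector is determined in law by its moments.

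\vspace{5mm}
{\small
\noindent{\bf References}
\begin{enumerate}
\item {\sc Bobecka, K., Weso\l owski, J.}, Moments approach to
characterizations of Dirichlet tables through neutralities.
{\em Publ. Math. Debrecen} {\bf 74} (2009), 321--339.

\item {\sc Danielewska, I., Ko\l odziejek, B., Weso\l owski, J., Zeng, X.},
Graphical negative multinomial and multinomial models with Dirichlet-type
priors. arXiv:2301.06058 (2023).

\item {\sc Dawid, A.P., Lauritzen, S.L.}, Hyper Markov laws in the statistical
analysis of decomposable graphical models. {\em Ann. Statist.} {\bf 21}
(1993), 1272--1317.

\item {\sc Geiger, D., Heckerman, D.}, A characterization of the Dirichlet
distribution through global and local parameter independence.
{\em Ann. Statist.} {\bf 25} (1997), 1344--1369.

\item {\sc Gnedin, A., Pitman, J.}, Exchangeable Gibbs partitions and Stirling
triangles. {\em J. Math. Sci.} {\bf 138} (2006), 5674--5685.

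\item {\sc Gyotoku, Y., Sasada, M., Weso\l owski, J.}, Independence properties
for tree beta models. arXiv:2609.15199 (2026).

\item {\sc J\'arai, A.}, Regularity property of the functional equation of the
Dirichlet distribution. {\em Aequationes Math.} {\bf 56} (1998), 37--46.

\item {\sc Johnson, W.E.}, Probability: the deductive and inductive problems.
{\em Mind} {\bf 41} (1932), 409--423.

\item {\sc Lauritzen, S.L.}, {\em Graphical Models}. Oxford Univ. Press,
Oxford, 1996.

\item {\sc Massam, H., Weso\l owski, J.}, A new prior for discrete DAG models
with a restricted set of directions. {\em Ann. Statist.} {\bf 44} (2016),
1010--1037; arXiv:1412.0972.

\item {\sc Ramamoorthi, R.V., Sangalli, L.M.}, On a characterization of the
Dirichlet distribution. In: {\em Bayesian Statistics and Its Applications}
(S.K. Upadhyay, U. Singh, D.K. Dey, eds), Anamaya, New Delhi, 2007, 385--397.

\item {\sc Sakowicz, A., Weso\l owski, J.}, Dirichlet distribution through
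neutralities with respect to two partitions. {\em J. Multivariate Anal.}
{\bf 129} (2014), 1--15.

\item {\sc Spiegelhalter, D.J., Lauritzen, S.L.}, Sequential updating of
conditional probabilities on directed graphical structures. {\em Networks}
{\bf 20} (1990), 579--605.

\item {\sc Zabell, S.L.}, W.E. Johnson's ``sufficientness'' postulate.
{\em Ann. Statist.} {\bf 10} (1982), 1091--1099.
\end{enumerate}
}

\section{Appendix}

\subsection{Proof of Corollary \ref{complete}}
\begin{proof}
Put $\q_v=\p_v\cup\{v\}$. If $\p_v=\p'_v$, then $\p_v$ and $\q_v$ are initial
segments of both orders. By \eqref{orders} this forces $\p_v=\emptyset$ and
$\q_v=V$, which contradicts $d\ge2$. So $\{\p,\p'\}$ is separating, and all
rows are Dirichlet by Theorem \ref{main}.

Fix a cell $i$. Let $\alpha_v(i_{\q_v})$ be the Dirichlet parameter of the
component $\bp^{v|\p_v}_{i_v|i_{\p_v}}$, and let $\tilde\alpha_v(i_{\p_v})$ be
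the sum of the parameters of its row. For $A\subset V$ set
$$
\gamma_A=\frac{\prod_{v:\,\q_v=A}\big(1+1/\alpha_v(i_{\q_v})\big)}
              {\prod_{v:\,\p_v=A}\big(1+1/\tilde\alpha_v(i_{\p_v})\big)},
$$
and define $\gamma'_A$ in the same way from $\p'$. Given $D\subset V$, choose
a cell $j$ which agrees with $i$ exactly on $D$. Then
\begin{equation}\label{second}
\frac{\E[\bp(i)\bp(j)]}{\E[\bp(i)]\,\E[\bp(j)]}=\prod_{A\subset D}\gamma_A .
\end{equation}
Indeed, by \eqref{fact} and independence, the left-hand side is a product over
the vertices. If $\p_v\not\subset D$, the cells $i$ and $j$ use different rows
at $v$, and the factor is $1$. If $\p_v\subset D$, then by \eqref{dirmom} the
factor is $(1+1/\tilde\alpha_v(i_{\p_v}))^{-1}$, multiplied by
$1+1/\alpha_v(i_{\q_v})$ when $v\in D$.

Since \eqref{second} holds for $\p'$ too, induction on $|A|$ gives
$\gamma_A=\gamma'_A$ for all $A$. Let $A_n=\{v_1,\ldots,v_n\}$. For
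$1\le n\le d-1$ we have $A_n=\q_{v_n}=\p_{v_{n+1}}$, while by \eqref{orders}
both products defining $\gamma'_{A_n}$ are empty. Hence $\gamma_{A_n}=1$. As
$i$ was arbitrary,
\begin{equation}\label{match}
\alpha_{v_n}(k)=\tilde\alpha_{v_{n+1}}(k),\qquad
k\in\I_{A_n},\quad 1\le n\le d-1.
\end{equation}
In particular, $\tilde\alpha_{v_1}=\sum_{i\in\I}\alpha_{v_d}(i)$. For
$r\in\N^{\I}$, let $r^A_k=\sum_{i:\,i_A=k}r_i$. By \eqref{fact}, independence
and \eqref{dirmom},
$$
\E\prod_{i\in\I}\bp(i)^{r_i}
=\prod_{n=1}^d
\frac{\prod_{k\in\I_{A_n}}(\alpha_{v_n}(k))_{r^{A_n}_k}}
     {\prod_{k\in\I_{A_{n-1}}}(\tilde\alpha_{v_n}(k))_{r^{A_{n-1}}_k}}
=\frac{\prod_{i\in\I}(\alpha_{v_d}(i))_{r_i}}{(\tilde\alpha_{v_1})_{|r|}},
$$
where the product telescopes because of \eqref{match}. These are the moments
of $\Dir(\alpha_{v_d}(i),\,i\in\I)$.
\end{proof}

\end{document}
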